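# Exact Pareto Search from Any Initialization: Boundedly Many Spare Neurons Suffice for Well-Conditioned Regression Tasks Above Their Noise Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Pareto Optimal (EPO) search trains a multi-task model towards user-specified loss ratios. It lets individual losses rise, but never the largest weighted loss. We ask whether such controlled ascent can reach globally good solutions in a non-convex network.

We study $m$ scalar least-squares tasks with common inputs, a shared layer and linear heads. Suppose the Gram matrix of the tasks has spectrum in $[1,\kappa]$. Suppose also that a point on the preference ray is attainable at width $q$ and leaves each task at least $\eta\in(0,1]$ above its noise floor. We prove that at width $q+O(\kappa^2/\eta)$, every initialization has a path of controlled ascent to a model at least as good as that point on every task. The spare width does not depend on $m$ or $q$. A local algorithm reaches the same level, to any tolerance $\varepsilon$, in $\mathrm{poly}(m,\kappa,1/\varepsilon)$ steps.

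Both assumptions are needed: there are strict local optima that waste $\Omega(\kappa)$ neurons, and others, with bounded $\kappa$, that waste $\Omega(\eta^{-1/6})$. The main tool is a dimension-free inequality for commutators with diagonal matrices.

## 1. Introduction

In Multi-Task Learning (MTL), several tasks compete for one shared representation. When it is too small to serve them all, a designer has to choose a trade-off. Mahapatra & Rajan (2020) express this choice by preferences $r_j>0$. They ask for a Pareto optimal model whose losses satisfy $r_1l_1=\dots=r_ml_m$. Their method, EPO Search, lets some losses increase while $\lambda=\max_j r_jl_j$ does not. Its intended benefits are robustness to initialization and access to trade-offs that a fixed weighted sum misses.

Their analysis concerns local Pareto optimality, so it leaves open how good the resulting model is. This is a real difficulty even for a two-layer linear network. Every weighted sum of its losses can be minimized by a singular value decomposition, yet minimizing $\lambda$ is NP-hard. On the preference ray all $m$ tasks are tied for the maximum, and each can block a move. One might therefore expect the landscape to deteriorate as tasks are added.

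We show that, for well-conditioned tasks and targets bounded away from the noise floor, the damage is limited to a fixed number of neurons. Our contributions, all for scalar least-squares tasks with common inputs, are:

- **A global guarantee for controlled ascent.** With condition number $\kappa$ and margin $\eta$, any level of $\lambda$ attainable at width $q$ can be reached at width $q+O(\kappa^2/\eta)$:
  - exactly, from every initialization, along a path on which $\lambda$ never increases;
  - to any tolerance, in polynomially many gradient and negative-curvature steps;
  - even if the level is attained only by a random mixture of width-$q$ networks.
- **Two extensions.** Each Gram eigenvalue above $\kappa$ costs one frozen neuron, given enough feature dimensions. The path guarantee also holds for deep networks whose bottleneck has an invertible activation and follows a layer of full row rank.
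- **Lower bounds.** Without spare width the problem is NP-hard even for nearly orthogonal tasks. The spare width must grow polynomially in both $\kappa$ and $1/\eta$.

## 2. Related Work

Preference-specific training was developed further by Mahapatra & Rajan (2021), Lin et al. (2024) and Park et al. (2025). For general non-convex losses, their guarantees concern stationarity or local optimality. Our algorithm uses the smooth Tchebycheff objective of Lin et al. and the standard second-order scheme of Boumal et al. (2019). What is new is the quality guarantee at its stopping points.

Our network model is the one in which Hu et al. (2023) showed that linear scalarization misses Pareto optima. Minimizing $\lambda$ in it is a form of fair PCA (Samadi et al., 2018), which is NP-hard at width one (Sidiropoulos et al., 2006). Tantipongpipat et al. (2019) match the width-$q$ optimum with about $\sqrt{2m}$ extra dimensions by rounding a semidefinite program. Their result needs neither of our assumptions, but it does not concern local search.

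The work closest to ours is by Zalcberg & Wiesel (2021). They prove that fair PCA has no spurious local minima for non-degenerate orthogonal targets, and they leave the nearly orthogonal case open. We show that their conclusion fails arbitrarily close to orthogonality. We then prove a version with spare width for every fixed $\kappa$ and $\eta$.

Montanari (2016) and Mei et al. (2017) bound the suboptimality of second-order points of low-rank semidefinite programs by averaging the Hessian over feasible directions. We borrow this strategy. Their constraints act on separate rows, so feasible directions can be written down explicitly. Our variable is a projector, which couples all the tasks, and Lemma 1 takes the place of the explicit construction. Describing a landscape by non-increasing paths follows Venturi et al. (2019), and lifting paths through a wide layer follows Nguyen (2019).

## 3. Preliminaries

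We consider $m\ge2$ regression tasks with common whitened features in $\mathbb R^d$. Task $j$ has best linear predictor $y_j\in\mathbb R^d$ and noise floor $\sigma_j^2$. A shared layer $W\in\mathbb R^{d\times w}$ and a head $a_j$ incur the loss $\sigma_j^2+\|Wa_j-y_j\|^2$.

With optimal heads, only the orthogonal projector onto the range of $W$ matters. So a **network of width $w$** is a point of $\mathcal G_w$, the set of orthogonal projectors of rank $w\le d$. For any matrix $0\preceq X\preceq I$, put

$$e_j(X)=y_j^T(I-X)y_j,\qquad l_j(X)=\sigma_j^2+e_j(X),\qquad \lambda(X)=\max_j r_jl_j(X).$$

Let $Y=[y_1,\dots,y_m]$ and $\Gamma=Y^TY$. We assume the $y_j$ are linearly independent, and scale so that

$$I\preceq\Gamma\preceq\kappa I,\qquad 0<r_j\le1. \tag{1}$$

We identify a vector in $\mathbb R^m$ with its diagonal matrix and write $[A,B]=AB-BA$. Matrix inner products are Frobenius, and $\|\cdot\|$ is the operator norm.

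### 3.1. Moving a Network

Let $P\in\mathcal G_w$ and $Q=I-P$. A **direction** at $P$ is a matrix $Z=QZP$. It generates the curve $P_Z(s)=e^{s(Z-Z^T)}Pe^{-s(Z-Z^T)}$. At $s=0$,

$$e_j'=-2y_j^TZy_j,\qquad e_j''=-2y_j^T(ZZ^T-Z^TZ)y_j. \tag{2}$$

We call $Z$ **neutral** if $y_j^TZy_j=0$ for all $j$. For task weights $\beta_j>0$, put $M=\sum_j\beta_jy_jy_j^T$ and

$$H(Z)=\operatorname{tr}(Z^TMZ)-\operatorname{tr}(ZMZ^T),\qquad N(Z)=\operatorname{tr}(Z^TMZ)+\operatorname{tr}(ZMZ^T).$$

The second derivative of $\sum_j\beta_jl_j$ is $-2H(Z)$. We write $\mu_x$ for the eigenvalue of a unit eigenvector $x$ of $M$.

### 3.2. Problem Statement

For an integer $q\ge1$, let $\mathcal F_q=\{X:0\preceq X\preceq I,\ \operatorname{tr}X\le q\}$. This is the convex hull of the networks of width at most $q$. For $\eta\in(0,1]$, call a level $t$ **$(q,\eta)$-attainable** if

$$\min_{X\in\mathcal F_q}\lambda(X)\le t\qquad\text{and}\qquad t/r_j\ge\sigma_j^2+\eta\quad\text{for all }j. \tag{3}$$

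The main example is the level of a globally optimal EPO solution of width $q$. Any network with $\lambda\le t$ is then at least as good as that solution on every task.

For noiseless tasks and $q<m$, the margin $\eta=(1-q/m)\min_jr_j$ holds automatically, because $\sum_je_j(X)\ge m-q$ on $\mathcal F_q$.

A **path of controlled ascent** is a continuous path on which $\lambda$ is non-increasing. We ask how wide the network must be for such a path to lead from every initialization to level $t$.

**Limitations of current methods.** Fixed weights can need spare width proportional to $m$. Take $d=m$ orthonormal noiseless tasks, half with $r_j=1$ and half with $r_j=1/3$. The level $1/4$ is $(m/2,1/4)$-attainable.

A minimizer of a weighted sum fits the tasks whose weight exceeds the $w$-th largest and ignores those below it. Under symmetric random tie-breaking, the tied tasks have equal expected loss. To meet the level in expectation, no task may be ignored. The tied loss must be at most $3/4$, and at most $1/4$ if a task from the first half is tied. Since $\sum_je_j=m-w$, this forces $w\ge5m/8$. Our result gives $w=m/2+O(1)$.

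## 4. Exact Pareto Search with Spare Neurons

A poor network should exchange directions it represents for more useful ones that it omits. Such an exchange disturbs the balance of the tasks, and the disturbance has to be repaired. We show that most repairs are cheap, however many tasks there are. Complete proofs are in Appendix A.

### 4.1. Preserving the Balance

Exchanging $n$ directions for $n$ others involves $n^2$ parameters and $m$ balance constraints. Counting dimensions gives nothing until $n>\sqrt m$. The following inequality says that the constraints act as if there were only $O(n)$ of them.

**Lemma 1.** *Let $S$ be a symmetric $m\times m$ matrix, and let $\Pi$ be the orthogonal projection onto $\{[f,S]:f\text{ diagonal}\}$. For $L,R\in\mathbb R^{m\times n}$ with columns $L_a,R_i$,*

$$\sum_{a,i=1}^n\|\Pi(L_aR_i^T)\|_F^2\le9n\|L\|^2\|R\|^2.$$

Call $(P,\beta)$ **critical** if $PM=MP$ and $\operatorname{range}P\subseteq\operatorname{range}Y$. At a critical pair we use only directions whose columns lie in $\operatorname{range}Y$. On these, $N$ is positive definite. The **repair cost** of $Z$ is

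$$\rho(Z)=\min\{N(Z_1):Z-Z_1\text{ is neutral}\}.$$

**Lemma 2.** *Let $(P,\beta)$ be critical and $\tau>0$. Let $v_1,\dots,v_n\in\ker P\cap\operatorname{range}Y$ and $u_1,\dots,u_n\in\operatorname{range}P$ be orthonormal eigenvectors of $M$, with $\mu_{u_i}\le\tau$. Then*

$$\sum_{a,i}\min(1,2\tau/\mu_{v_a})\,\rho(v_au_i^T)\le108\,\kappa\tau n.$$

### 4.2. Preserving the Balance *and* Using the Width

Call a critical pair **stable** if $H(Z)\le N(Z)/m$ for every neutral $Z$. A stable network nearly minimizes its weighted loss once a few omitted directions are added.

**Lemma 3.** *Let $(P,\beta)$ be stable with $P\in\mathcal G_w$, and let $K\ge330\operatorname{cond}(\Gamma)$. Let $\tau$ be the $w$-th largest eigenvalue of $M$. Let $V$ project onto the eigenvectors in $\ker P$ with eigenvalue above $2\tau$. Then $\operatorname{rank}V\le K$, and for every $0\preceq X\preceq I$,*

$$\operatorname{tr}\big(M(X-P-V)\big)\le\tau(\operatorname{tr}X-w+K).$$

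To compare $P$ itself with a competitor, we give the competitor the same improvement that $V$ gives $P$. This is where the margin $\eta$ enters.

**Lemma 4.** *For $0\preceq X\preceq I$ and $p\in[0,1]^m$, there is $0\preceq X'\preceq I$ with $\operatorname{tr}X'\le\operatorname{tr}X+\sum_jp_j$ and $e_j(X')\le(1-p_j)e_j(X)$ for all $j$.*

### 4.3. Convergence

Fix a tolerance $\varepsilon\in(0,1]$ and put

$$T=\frac{\varepsilon}{8\log(2m\kappa/\varepsilon)},\quad\tau_0=\frac{\varepsilon T}{20\kappa m},\quad\gamma=\frac{\tau_0}{8\kappa m},\quad\zeta=\frac{\gamma T\tau_0}{100\kappa^2m}.$$

We minimize

$$\Phi(P)=T\log\sum_je^{r_jl_j(P)/T}+\gamma\sum_je_j(P),$$

which satisfies $\lambda\le\Phi\le\lambda+\varepsilon$. Call $P$ **stationary** if $|\Phi'|\le\zeta$ and $\Phi''\ge-\zeta$ along every direction with $\|Z\|_F=1$. Let $L_0\ge1$ bound $|\Phi''|$ and $|\Phi'''|$ along all such curves. One can take $L_0=O(\kappa^3/T^2)$.

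> **Algorithm 1** Search with spare neurons
>
> **Input:** any $P\in\mathcal G_w$, preference $r$, tolerance $\varepsilon$.
> 1. If the gradient of $\Phi$ has norm above $\zeta$, let $Z$ be the unit direction of steepest descent.
> 2. Otherwise, if some unit direction has $\Phi''<-\zeta$, let $Z$ be one, signed so that $\Phi'\le0$.
> 3. If neither case applies, **output** $P$.
> 4. Replace $P$ by $P_Z(\zeta/L_0)$ and repeat.

**Theorem 1.** *Assume (1). Let $t$ be $(q,\eta)$-attainable and let*

$$w\ge q+2000\,\kappa^2/\eta. \tag{4}$$

*Then every stationary $P\in\mathcal G_w$ has $\lambda(P)\le t+\varepsilon$. Algorithm 1 reaches such a point from any initialization in $\mathrm{poly}(m,\kappa,1/\varepsilon)$ steps.*

*Proof Sketch.* A stationary point is exactly stable for slightly perturbed tasks. Lemma 3 supplies $V$, which lowers the losses by $O(\kappa^2)$ in total. Lemma 4 gives the competitor the same improvement for $O(\kappa^2/\eta)$ neurons. If $\lambda(P)>t+\varepsilon$, the improved competitor violates Lemma 3.

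The width in (4) does not depend on $\varepsilon$, so we can let $\varepsilon\to0$.

**Theorem 2.** *Under the assumptions of Theorem 1, every $P\in\mathcal G_w$ starts a path of controlled ascent that ends at a local minimizer $P^*$ of $\lambda$ with $\lambda(P^*)\le t$. In particular, every strict local minimizer has $\lambda\le t$.*

The next claim says when the endpoint has exactly the requested ratios.

**Claim 1.** *Assume (1). Let $P^*$ be a local minimizer of $\lambda$ on $\mathcal G_w$ with $0<\lambda(P^*)/r_j-\sigma_j^2<1$ for all $j$. Then all $r_jl_j(P^*)$ are equal, and $P^*$ is locally Pareto optimal.*

For noiseless tasks, the endpoint in Theorem 2 is therefore a local EPO solution whenever $w<m$ and $t<\min_jr_j$.

Related tasks often share a few strong factors, which make $\Gamma$ ill-conditioned. Each factor costs one neuron.

**Corollary 1.** *Suppose $\Gamma\succeq I$ has $s$ eigenvalues above $\kappa$, and $d\ge m+s$. Let $t$ be $(q,\eta)$-attainable. One can freeze $s$ explicit neurons so that Theorems 1 and 2 hold for $w\le d-s$ further trainable neurons satisfying (4).*

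**Corollary 2.** *Let $y_j\in\mathbb R^d$ be the labels of $d$ samples, and let $F$ be the activations of a hidden layer, with full row rank $d$. Consider the losses $\|\varphi(FW)a_j-y_j\|^2$, where $W$ has $w$ columns and $\varphi$ is an entrywise homeomorphism of $\mathbb R$, such as a leaky ReLU. Under the assumptions of Theorem 1 with $\sigma=0$, every $(W,a)$ starts a path of controlled ascent to level $t$.*

In Corollary 2, $\mathcal F_q$ accounts for networks of every architecture whose linear heads read a shared layer of width $q$.

### 4.4. Time Complexity

A gradient step lowers $\Phi$ by at least $\zeta^2/(2L_0)$. A negative-curvature step lowers it by at least $\zeta^3/(3L_0^2)$. Both bounds follow from Taylor's theorem. The values of $\Phi$ lie in an interval of length $2\kappa$, so Algorithm 1 stops within $6\kappa L_0^2/\zeta^3$ steps.

This proves the iteration bound of Theorem 1, which is independent of $d$, $r$ and $\eta$. Each step uses linear algebra of size polynomial in $d$ and $m$.

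## 5. Hard Instances

**Theorem 3.**

*(a) Some spare width is needed. For any fixed $\kappa>1$, minimizing $\lambda$ at width one is NP-hard, even when the optimal level has margin $1/3$. There can be $2^{m-1}$ strict local minimizers, all on the preference ray and not all global.*

*(b) Conditioning is needed. With $\kappa=2m$, there is a $(1,1)$-attainable level $t$ and a strict local minimizer of width $m-1$ with $\lambda=2t$.*

*(c) The margin is needed. For infinitely many $m$, there is a noiseless instance with $\kappa\le2^{14}$ and a strict local minimizer on the preference ray that is worse on every task than a network with $\Omega(m^{1/6})$ fewer neurons. All losses of this minimizer are $\Omega(1/m)$.*

Parts (b) and (c) show that the spare width in Theorem 2 must be $\Omega(\kappa)$ and $\Omega(\eta^{-1/6})$ in the worst case.

## 6. Conclusion

For least-squares tasks with a shared bottleneck, controlled ascent is robust to initialization at a price that depends on conditioning and on the margin above the noise floor. The price does not otherwise depend on the number of tasks.

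The comparison is with the optimum of a slightly narrower network, as Theorem 3(a) requires. We analyze the paths that EPO Search permits and a smooth algorithm, and we do not prove convergence of its original linear-programming update. Our constants are not optimized. The sharp exponents of $\kappa$ and $1/\eta$ remain open, as do other losses and task-specific input distributions.

## References

Boumal, N., Absil, P.-A., and Cartis, C. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.*, 2019.

Coste, M. *An Introduction to O-minimal Geometry*. Pisa, 2000.

Hu, Y., Xian, R., Wu, Q., Fan, Q., Yin, L., and Zhao, H. Revisiting scalarization in multi-task learning: A theoretical perspective. *NeurIPS*, 2023.

Lin, X., Zhang, X., Yang, Z., Liu, F., Wang, Z., and Zhang, Q. Smooth Tchebycheff scalarization for multi-objective optimization. *ICML*, 2024.

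Mahapatra, D. and Rajan, V. Multi-task learning with user preferences: Gradient descent with controlled ascent in Pareto optimization. *ICML*, 2020.

Mahapatra, D. and Rajan, V. Exact Pareto optimal search for multi-task learning and multi-criteria decision-making. arXiv:2108.00597, 2021.

Mei, S., Misiakiewicz, T., Montanari, A., and Oliveira, R. I. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

Montanari, A. A Grothendieck-type inequality for local maxima. arXiv:1603.04064, 2016.

Nguyen, Q. On connected sublevel sets in deep learning. *ICML*, 2019.

Park, S., Vlaski, S., and Hanzo, L. Scalable min-max optimization via primal-dual exact Pareto optimization. arXiv:2504.02833, 2025.

Samadi, S., Tantipongpipat, U., Morgenstern, J., Singh, M., and Vempala, S. The price of fair PCA: One extra dimension. *NeurIPS*, 2018.

Sidiropoulos, N. D., Davidson, T. N., and Luo, Z.-Q. Transmit beamforming for physical-layer multicasting. *IEEE Trans. Signal Process.*, 2006.

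Tantipongpipat, U., Samadi, S., Singh, M., Morgenstern, J., and Vempala, S. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.

Venturi, L., Bandeira, A. S., and Bruna, J. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.

Zalcberg, G. and Wiesel, A. Fair principal component analysis and filter design. *IEEE Trans. Signal Process.*, 2021.

## A. Proofs

### A.1. Proof of Lemma 1

Assume $\|L\|,\|R\|\le1$. For $\iota>0$, put $\pi_j=(LL^T+RR^T)_{jj}+\iota$, so that $\sum_j\pi_j\le2n+m\iota$. Let $\mathcal L$ be the graph Laplacian defined by

$$f^T\mathcal Lf=\|[f,S]\|_F^2=\sum_{k,l}S_{kl}^2(f_k-f_l)^2.$$

The heat semigroup $\exp(-s\pi^{-1}\mathcal L)$ has non-negative entries, fixes constants and preserves $\pi$-weighted sums. With $\mathbf 1_j$ the $j$-th coordinate vector, put

$$z^j(s)=\mathbf 1+\pi_j^{-1}\exp(-s\pi^{-1}\mathcal L)\mathbf 1_j.$$

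Then $z^j\ge1$ entrywise and $\sum_k\pi_k(z^j_k-1)=1$.

Given a matrix $E$, define $b\in\mathbb R^m$ by $b^Tf=\langle E,[f,S]\rangle$. Then $b\perp\ker\mathcal L$. With $\tilde{\mathcal L}=\pi^{-1/2}\mathcal L\pi^{-1/2}$, the spectral theorem gives

$$
\begin{aligned}
\|\Pi E\|_F^2&=\max_f\,(2b^Tf-f^T\mathcal Lf)=2\int_0^\infty\|e^{-s\tilde{\mathcal L}}\pi^{-1/2}b\|^2ds\\
&=2\sum_j\pi_j\int_0^\infty\langle E,[z^j(s),S]\rangle^2ds.
\end{aligned}
$$

Summing over $E=L_aR_i^T$, the quantity to be bounded equals

$$2\sum_j\pi_j\int_0^\infty\|L^T[z^j(s),S]R\|_F^2\,ds. \tag{5}$$

Fix $j$ and write $z=z^j(s)$. Factor $[z,S]=z^{1/2}Gz^{1/2}$, where $G_{kl}=S_{kl}(z_k-z_l)/\sqrt{z_kz_l}$. We have

$$\|z^{1/2}L\|^2+\|z^{1/2}R\|^2\le2+\sum_k(z_k-1)(LL^T+RR^T)_{kk}\le3.$$

Hence $\|L^T[z,S]R\|_F^2\le\frac94\|G\|_F^2$. Since $\dot z=-\pi^{-1}\mathcal Lz$,

$$\frac{d}{ds}\sum_k\pi_k\log z_k=-(1/z)^T\mathcal Lz=\|G\|_F^2.$$

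The differentiated quantity always lies between $0$ and $\sum_k\pi_k(z_k-1)=1$. So each integral in (5) is at most $9/4$, and (5) is at most $\frac92(2n+m\iota)$. Let $\iota\to0$. ∎

### A.2. Proof of Lemma 2

Let $D=\operatorname{diag}\beta$. Identify $\operatorname{range}Y$ with $\mathbb R^m$ through the isometry in the polar decomposition of $YD^{1/2}$. In these coordinates,

$$M=D^{1/2}\Gamma D^{1/2}\succeq D,\qquad Y=M^{1/2}D^{-1/2}.$$

Put $\tilde Z=M^{1/2}ZM^{1/2}$. Since $P$ commutes with $M$, we have $\tilde Z=Q\tilde ZP$. Also $\beta_jy_j^TZy_j=\tilde Z_{jj}$, so $Z$ is neutral exactly when $\tilde Z$ has zero diagonal.

Let $v$ and $u$ range over eigenbases of $\ker P$ and $\operatorname{range}P$. Then $N(Z)=\sum_{v,u}(\mu_v^{-1}+\mu_u^{-1})(v^T\tilde Zu)^2$. Quadratic duality gives

$$\rho(Z)=\max_f\Big\{2\langle\tilde Z,f\rangle-\sum_{v,u}\frac{(v^Tfu)^2}{\mu_v^{-1}+\mu_u^{-1}}\Big\}. \tag{6}$$

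Define $\mathcal S_M(E)=M^{-1}E+EM^{-1}$. Since $[f,P]=QfP-PfQ$, the sum in (6) equals $\frac12\langle[f,P],\mathcal S_M^{-1}[f,P]\rangle$. From $M\succeq D$ we get $\mathcal S_M^{-1}\succeq\mathcal S_D^{-1}$. The sum is therefore at least

$$\frac12\sum_{j,k}\frac{P_{jk}^2(f_j-f_k)^2}{\beta_j^{-1}+\beta_k^{-1}}\ge\frac12\|[f,S]\|_F^2,\qquad\text{where } S_{jk}=\frac{P_{jk}}{\beta_j^{-1/2}+\beta_k^{-1/2}}.$$

Moreover, $[f,P]=D^{-1/2}[f,S]+[f,S]D^{-1/2}$, so

$$\langle\tilde Z,f\rangle=\langle\tilde Z,[f,P]\rangle=\langle Y^TZM^{1/2}+M^{1/2}ZY,\,[f,S]\rangle.$$

Substituting into (6), with $\Pi$ as in Lemma 1,

$$\rho(Z)\le4\|\Pi(Y^TZM^{1/2})\|_F^2+4\|\Pi(M^{1/2}ZY)\|_F^2.$$

Let $U_0$ have columns $u_i$, and let $V_0$ have columns $\min(1,2\tau/\mu_{v_a})^{1/2}v_a$. Apply Lemma 1 to the pairs $(Y^TV_0,M^{1/2}U_0)$ and $(M^{1/2}V_0,Y^TU_0)$. The products of squared norms are at most $\kappa\tau$ and $2\kappa\tau$. The total is at most $4\cdot9n\cdot3\kappa\tau$. ∎

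### A.3. Proof of Lemma 3

Rescaling $Y$ and compensating in $\beta$ changes neither $M$ nor neutrality. So we may assume (1) with $\kappa=\operatorname{cond}(\Gamma)$.

Take an eigenbasis of $M$ on $\operatorname{range}Y$ that is adapted to $P$. Sort it by decreasing eigenvalue and call the first $w$ vectors *leading*. Let $B$ consist of the leading vectors in $\ker P$, and $A$ of the non-leading vectors in $\operatorname{range}P$. Then $|A|=|B|=n\le m/2$, and $\mu_u\le\tau\le\mu_v$ for $u\in A$ and $v\in B$.

Fix $Z=vu^T$ with $u\in A$ and $v\in B$. Let $Z-Z_1$ be its $N$-orthogonal projection onto the neutral directions. Then $N(Z,Z_1)=N(Z_1)=\rho(Z)$.

The bilinear forms satisfy $H(Z,\cdot)=\frac{\mu_v-\mu_u}{\mu_v+\mu_u}N(Z,\cdot)$, and $H(Z_1)\ge-N(Z_1)$. By stability,

$$\mu_v-\mu_u-3\rho(Z)\le H(Z-Z_1)\le N(Z-Z_1)/m\le(\mu_v+\mu_u)/m.$$

Multiply by $\min(1,2\tau/\mu_v)$, sum over all pairs, and apply Lemma 2:

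$$n\Big(\sum_{v\in B}\min(\mu_v,2\tau)-\sum_{u\in A}\mu_u\Big)\le324\kappa\tau n+3\tau n^2/m.$$

Consequently, and trivially if $n=0$,

$$\sum_{v\in B}\min(\mu_v-\tau,\tau)+\sum_{u\in A}(\tau-\mu_u)\le K\tau. \tag{7}$$

Each eigenvector in the range of $V$ contributes $\tau$ to (7), so $\operatorname{rank}V\le K$.

Over $0\preceq X\preceq I$, the quantity $\operatorname{tr}((M-\tau I)X)$ is maximized by the projector onto the leading vectors. The value at $P+V$ falls short of this maximum by at most the left side of (7). Thus $\operatorname{tr}((M-\tau I)(X-P-V))\le K\tau$, which implies the claim. ∎

### A.4. Proof of Lemma 4

Let $R=I-X$. For $J\subseteq[m]$, let $\Pi_J$ project onto the span of $\{R^{1/2}y_j:j\in J\}$. Put $R_J=R^{1/2}(I-\Pi_J)R^{1/2}$.

Then $0\preceq R_J\preceq R$ and $\operatorname{tr}(R-R_J)\le|J|$. Also $y_j^TR_Jy_j=0$ for $j\in J$. Include each $j$ in $J$ with probability $p_j$, and take $X'=I-\mathbb ER_J$. ∎

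### A.5. Proof of Theorem 1

Suppose $P$ is stationary and $\lambda(P)>t+\varepsilon$. Let $\alpha$ be the probability vector with $\alpha_j\propto e^{r_jl_j(P)/T}$. Put $\beta_j=r_j\alpha_j+\gamma$, so that $\sum_j\beta_j\le2$. By (2),

$$\Phi'=-2\langle Z,M\rangle,\qquad\Phi''=-2H(Z)+\tfrac4T\operatorname{Var}_{j\sim\alpha}(r_jy_j^TZy_j).$$

Stationarity gives $\|QMP\|\le\zeta/2$ and, for $\|Z\|_F=1$,

$$H(Z)\le\frac2T\sum_j\beta_j(y_j^TZy_j)^2+\frac\zeta2. \tag{8}$$

**Step 1: exact commutation for nearby tasks.** Put $G_1=PYD^{1/2}$ and $G_0=QYD^{1/2}$, where $D=\operatorname{diag}\beta$. Then

$$G_1^TG_1+G_0^TG_0\succeq\gamma I,\qquad\|G_0G_1^T\|\le\zeta/2.$$

Let $E$ be the spectral projector of $G_1^TG_1$ for eigenvalues at least $\gamma/2$. The identity $G_0E=G_0G_1^TG_1(G_1^TG_1)^+E$ gives $\|G_0E\|\le\zeta/\sqrt{2\gamma}$.

If $x$ is a unit eigenvector of $G_1^TG_1$ with eigenvalue $s^2<\gamma/2$, then $\|G_0x\|\ge\sqrt{\gamma/2}$. Also $s^2\|G_0x\|=\|G_0G_1^TG_1x\|\le s\zeta/2$. Hence $\|G_1(I-E)\|\le\zeta/\sqrt{2\gamma}$.

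Define $\hat Y=(G_1E+G_0(I-E))D^{-1/2}$. Hats will mark quantities formed from $\hat Y$ with the same $\beta$. Then $\hat M$ commutes with $P$, and $\|\hat Y-Y\|\le2\zeta/\gamma\le0.1$. In particular,

$$\operatorname{cond}(\hat\Gamma)\le1.5\kappa,\qquad\|\hat Y\|^2\le2\kappa.$$

Put $\Delta=6\sqrt\kappa\,\zeta/\gamma$, which is at most $\tau_0/8$. For every matrix $C$ with $\|C\|\le1$, we have $|\hat y_j^TC\hat y_j-y_j^TCy_j|\le\Delta$. Since

$$\zeta/2+2\Delta+12\kappa\Delta/T\le15\kappa\Delta/T\le\tau_0/m,$$

inequality (8) gives, for every direction,

$$\hat H(Z)\le\frac2T\sum_j\beta_j(\hat y_j^TZ\hat y_j)^2+\frac{\tau_0}m\|Z\|_F^2. \tag{9}$$

**Step 2: stability.** We have $\sum_j\alpha_jr_jl_j(P)\ge\lambda(P)-T\log m$ and $r_j\sigma_j^2\le t$. Therefore

$$\operatorname{tr}(\hat MQ)\ge\varepsilon-T\log m-2\Delta\ge\varepsilon/3.$$

As $\hat M$ has rank $m$, it has an eigenvector $v\in\ker P$ with $\hat\mu_v\ge\varepsilon/(3m)$. For any eigenvector $u\in\operatorname{range}P$, inequality (9) with $Z=vu^T$ gives

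$$\hat\mu_v-\hat\mu_u\le4\kappa\hat\mu_u/T+\tau_0/m.$$

Hence $\hat\mu_u\ge\frac{\varepsilon}{4m}\cdot\frac{T}{5\kappa}=\tau_0$. It follows that $\operatorname{range}P\subseteq\operatorname{range}\hat Y$ and $\hat N(Z)\ge\tau_0\|Z\|_F^2$.

By (9), the pair $(P,\beta)$ is stable for $\hat Y$. Lemma 3 applies with $K=500\kappa$ and yields $V$ and $\tau\ge\tau_0$.

**Step 3: comparison.** Put $b_j=t/r_j-\sigma_j^2\ge\eta$. Choose $X\in\mathcal F_q$ with $e_j(X)\le b_j$ for all $j$. Let $\delta_j=\hat y_j^TV\hat y_j$, so that $\sum_j\delta_j\le2\kappa K$. Lemma 4 for $\hat Y$, with $p_j=\min(1,\delta_j/b_j)$, gives $X'$ with

$$\operatorname{tr}X'\le q+2\kappa K/\eta,\qquad\hat e_j(X')\le(b_j-\delta_j)_++\Delta.$$

Consider the difference $\hat e_j(P+V)-\hat e_j(X')$.

- If $e_j(P)\ge b_j$, then $\hat e_j(P+V)$ is non-negative and at least $b_j-\delta_j-\Delta$. The difference is at least $-2\Delta$.
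- Otherwise $r_jl_j(P)<\lambda(P)-\varepsilon$. Then $\alpha_j\le e^{-\varepsilon/T}\le\gamma$, so $\beta_j\le2\gamma$. The difference is at least $-2\kappa$.

The bound $e^{-\varepsilon/T}\le\gamma$ is the inequality $x^6\ge320\log x$ for $x=2m\kappa/\varepsilon\ge4$.

Summing with weights $\beta_j$,

$$\operatorname{tr}\big(\hat M(X'-P-V)\big)\ge-4\Delta-4\gamma\kappa m\ge-\tau_0\ge-\tau.$$

Lemma 3 now gives $w\le\operatorname{tr}X'+K+1\le q+1501\kappa^2/\eta$, contradicting (4). The iteration bound was proved in Section 4.4. ∎

### A.6. Proof of Theorem 2

We use the triangulation theorem for functions (Coste, 2000, Chapter 4). A compact semialgebraic set with a continuous semialgebraic function is homeomorphic to a finite simplicial complex in such a way that the function is affine on each simplex. Apply this to $\lambda$ on $\mathcal G_w$.

From $P$, move straight to a lowest vertex of a simplex containing it. Among the vertices reachable from there by non-increasing edge paths, consider those of least value $c$. Let $\mathcal C$ be the subcomplex they span.

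Every other vertex adjacent to $\mathcal C$ has value above $c$. So $\mathcal C$ has a compact neighbourhood $\mathcal K$ with $\lambda>c$ on $\mathcal K\setminus\mathcal C$. The vertices of $\mathcal C$ are thus local minimizers reached by controlled ascent.

A minimizer of $\Phi$ on $\mathcal K$ has $\lambda\le c+\varepsilon$. For small $\varepsilon$ it lies in the interior of $\mathcal K$, so it is stationary. Theorem 1 gives $c\le t+\varepsilon$. Let $\varepsilon\to0$.

Finally, a path of controlled ascent cannot leave a strict local minimizer. ∎

### A.7. Proof of Claim 1

Let $c=\lambda(P^*)$, and let $\mathcal O$ be an open neighbourhood of $P^*$ on which $\lambda\ge c$. Among the points of $\mathcal O$ with $\lambda=c$, choose $P$ whose active set $J=\{j:r_jl_j(P)=c\}$ has the fewest elements. Put $U=\operatorname{range}P$ and $E=\operatorname{span}\{y_j:j\in J\}$.

Let $C_s$ act as the identity on $E$ and as $1-s$ on $E^\perp$, for small $s>0$. For $j\in J$,

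$$\operatorname{dist}(y_j,C_sU)\le\|C_s(y_j-Py_j)\|\le\operatorname{dist}(y_j,U).$$

The second inequality is strict unless $Py_j\in E$. Inactive tasks stay inactive, so minimality forces $PE\subseteq E$. Thus $U=(U\cap E)\oplus(U\cap E^\perp)$.

The vectors $Qy_j$ with $j\in J$ are non-zero and lie in $E\cap U^\perp$. Choose a unit vector $v$ in that space orthogonal to none of them. If $U\cap E^\perp$ contained a unit vector, rotating it slightly towards $v$ would lower every active loss. This is impossible, so $U\subseteq E$.

Any $j\notin J$ would now have $e_j(P)\ge\operatorname{dist}(y_j,E)^2\ge1$, because $\Gamma\succeq I$. This contradicts $r_jl_j(P)\le c$. Hence every point of $\mathcal O$ with $\lambda=c$ has all tasks active. Both assertions follow. ∎

### A.8. Proofs of the Corollaries

**Corollary 1.** Let $x_i$ be the left singular vectors of $Y$ whose squared singular values $\nu_i$ exceed $\kappa$. Choose orthonormal vectors $n_i\perp\operatorname{range}Y$. Freeze the directions

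$$\sqrt{1-\kappa/\nu_i}\,x_i+\sqrt{\kappa/\nu_i}\,n_i.$$

Projecting the tasks onto the orthogonal complement of these directions replaces each Gram eigenvalue $\nu_i$ by $\kappa$ and leaves the others unchanged. The projected tasks satisfy (1).

Projecting a competing subspace in the same way increases neither its dimension nor its distance from any task. By convexity, $t$ remains $(q,\eta)$-attainable. Apply the theorems in the complement. ∎

**Corollary 2.** Any continuous path $A(s)$ starting at $A=\varphi(FW)$ is realized by the weights $W+F^+(\varphi^{-1}(A(s))-FW)$.

If $A$ is rank deficient, first move the heads linearly to their projections onto $(\ker A)^\perp$. Then perturb $A$ on its kernel until it has full column rank. Neither move changes any prediction.

Next move the heads linearly to their least-squares values, along which no loss increases. Finally, lift the path of Theorem 2 to a continuous path of bases, keeping the heads optimal. ∎

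### A.9. Proof of Theorem 3

In each part, a common rescaling of the losses gives the normalization (1).

**(a)** Let $A$ be the adjacency matrix of a graph on $m\ge6$ vertices with at least one edge. Fix a rational $\delta\in(0,1/2]$ with $(1+\delta)/(1-\delta)\le\kappa$. Specify the instance by

$$d=m,\qquad\Gamma^{-1}=I+\delta A/m,\qquad\sigma_j^2=2-\Gamma_{jj},\qquad r_j=1.$$

For $P=uu^T$ and $x=Y^Tu$, we have $\lambda=2-\min_jx_j^2/(x^T\Gamma^{-1}x)$.

Fix $s\in\{\pm1\}^m$. Since $s_j(\Gamma^{-1}s)_j>0$ for all $j$, the vector $s$ is the unique minimizer of $x^T\Gamma^{-1}x$ on $\{x:s_jx_j\ge1\ \forall j\}$. So each pair $\pm s$ gives a strict local minimizer with equal losses.

The global minimizers are those minimizing $s^TAs$, which are the maximum cuts. Their residuals satisfy $e_j\ge2/3-2/m\ge1/3$.

**(b)** Take $d=m$, $\sigma=0$, $r_j=1$ and $Y=\Gamma^{1/2}$, where $\Gamma=I+(2m-1)\mathbf 1\mathbf 1^T/m$. The width-one network $\mathbf 1\mathbf 1^T/m$ has all losses equal to $1-1/m$. So $t=1$ is $(1,1)$-attainable.

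For $P=I-vv^T$ and $x=Y^Tv$, we have $\lambda=\|x\|_\infty^2/(x^T\Gamma^{-1}x)$. Since $\Gamma^{-1}\mathbf 1$ has positive entries, the vertex $\mathbf 1$ is a strict local maximizer of $x^T\Gamma^{-1}x$ on the cube $[-1,1]^m$. It gives a strict local minimizer with $\lambda=2$.

**(c)** *Construction.* Let $k$ be a large integer, and put $n=k^6$, $m=4n$ and $\xi=k^{-5}/100$. Set

$$s_1=k^{-3/2},\quad s_2=\sqrt\xi,\quad s_3=k^{-1/2},\quad s_4=4\xi k^2,\qquad c_i=\sqrt{1-s_i^2}.$$

A block is a copy of $\mathbb R^4$ with coordinate vectors $h,b_+,b_-,z$ and weights $k,1,1,k^{-2}$. Put $p=(b_++b_-)/\sqrt2$ and $z'=s_1h+c_1z$. Define the orthonormal basis

$$g=c_1h-s_1z,\qquad u=c_2p+s_2z',\qquad p'=(b_+-b_-)/\sqrt2,\qquad o=-s_2p+c_2z'.$$

Take $n$ blocks, and let $D=\operatorname{diag}\beta$ be the resulting weight matrix. Write $x^i$ for the copy of $x$ in block $i$, and $\bar x=n^{-1/2}\sum_ix^i$.

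Start from the matrix with eigenvectors $g^i,u^i,p'^i,o^i$ and eigenvalues $2k,\ 1,\ 1-\xi/2,\ k^{-2}$. Define $M$ by replacing its eigenvectors $\bar g,\bar u$ by

$$v=c_3\bar g+s_3\bar u,\qquad u^*=-s_3\bar g+c_3\bar u,$$

with eigenvalues $k$ and $1$. Put $Y=M^{1/2}D^{-1/2}$. Let $P$ project onto $\operatorname{span}\{g^i,u^i\}\cap v^\perp$, which has dimension $2n-1$. Then $(P,\beta)$ is critical. Take $\sigma=0$ and $r_j\propto1/e_j(P)$.

*Conditioning.* Consider rotating two eigenvectors with eigenvalues $a\ge b$ through an angle whose squared sine is at most $b/a$. This changes the matrix by a factor of at most $4$ in the semidefinite order, because the rotation and its inverse, conjugated by $\operatorname{diag}(\sqrt a,\sqrt b)$, have entries bounded by $1$.

The matrix $M$ arises from $D$ by three rounds of such rotations, followed by changes of eigenvalues by factors of at most $2$. So $D/128\preceq M\preceq128D$, and $\operatorname{cond}(\Gamma)\le2^{14}$.

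*Local optimality.* Let $Z\ne0$ be neutral. As in Section A.2, $\tilde Z$ has zero diagonal. In the eigenbasis, $H(Z)$ is the sum of the squared entries of $\tilde Z$ with coefficients $\mu_{\rm column}^{-1}-\mu_{\rm row}^{-1}$.

All these coefficients are negative, except in row $v$ and the columns of eigenvalue $1$, where they are below $1$. Since $\tilde Z\bar u=c_3\tilde Zu^*$, the positive terms total at most $c_3^{-2}\sum_i(v^T\tilde Zu^i)^2$.

Adding the diagonal entries at $b_+^i$ and $b_-^i$ gives $(p^i)^T\tilde Zp^i=0$. Since $p=c_2u-s_2o$, this reads

$$c_2s_3n^{-1/2}\,v^T\tilde Zu^i=s_2\,(o^i)^T\tilde Zu^i.$$

As $ns_2^2/s_3^2=k^2/100$, the positive terms total at most $\frac{k^2}{50}\sum_i\|(o^i)^T\tilde Z\|^2$. The rows $o^i$ contribute at most $-(k^2-1)\sum_i\|(o^i)^T\tilde Z\|^2$. Hence $H(Z)<0$.

Suppose points other than $P$ with $\lambda\le\lambda(P)$ accumulated at $P$. A limiting unit direction would have $e_j'\le0$ for all $j$. Since $\sum_j\beta_je_j'=0$, it would be neutral. Then $H<0$ would make $\sum_j\beta_je_j$ larger at those points than at $P$, a contradiction. So $P$ is a strict local minimizer.

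*A better, narrower network.* Let $\Pi_0=I-\mathbf 1\mathbf 1^T/n$. Let $\Pi_1\preceq\Pi_0$ project onto the sines and cosines of the first $\lfloor\xi n/8\rfloor$ non-zero Fourier frequencies. Its diagonal is at most $\xi/4$, and its rank is at least $k/400-2$. With $x=c_4o+s_4g$, define a projector $X$ by

$$I-X=(uu^T+xx^T)\otimes\Pi_0+p'p'^T\otimes\Pi_1.$$

Its rank is at most $\operatorname{rank}P-k/400+5$. At each coordinate $j$ of a block,

$$
\begin{aligned}
\beta_je_j(P)&=kv_j^2+(1-\xi/2)p_j'^2+o_j^2/k^2,\\
\beta_je_j(X)&\le u_j^2+(\xi/4)p_j'^2+\big(c_4o_j/k+\sqrt{2k}\,s_4g_j\big)^2.
\end{aligned}
$$

We compare the two lines for each type of coordinate.

- At $b_\pm$ we have $g_j=0$. The second line is at most $\frac12-\frac{3\xi}8+o_j^2/k^2$, and the first is at least $\frac12-\frac\xi4+o_j^2/k^2$.
- At $z$ we have $o_j\ge1/2$. The second line is at most $\xi+(o_j-\sqrt2s_4)^2/k^2\le o_j^2/k^2-\xi$.
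- At $h$ we have $0\le o_j\le k^{-3/2}$. The second line is at most $o_j^2/k^2+0.13k^{-5}$, while $kv_j^2\ge k^{-5}/2$.

Thus $e_j(X)<e_j(P)$ for every task, and $X$ has $\Omega(k)=\Omega(m^{1/6})$ fewer neurons. The first line also gives $e_j(P)\ge1/(2n)$ for all $j$. ∎
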